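# The Deterministic Query Complexity of Cardinality Constrained Monotone Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to an absolute constant, how many value queries per element a deterministic algorithm needs to find a $(1-1/e-\varepsilon)$-approximate solution of $\max\{f(S):|S|\le k\}$, where $f$ is a monotone submodular function on $n$ elements. Li and Shroff solved this problem with $O(n\cdot\max\{\varepsilon^{-1},\log\log k\})$ queries, and later work reduced the count to $O(n/\varepsilon)$. We first sharpen the upper bound to $\frac{n}{2e\varepsilon}+O(n/\sqrt\varepsilon)$. Our main result is a matching lower bound: for every small $\varepsilon$, all sufficiently large $k$, and all $n$ sufficiently large in terms of $k$, every deterministic algorithm needs $\Omega(n/\varepsilon)$ queries. The queries may be adaptive and may be arbitrary sets, feasible or not. Since $O(n\log(1/\varepsilon))$ queries suffice with randomization, the deterministic and randomized costs per element are exponentially far apart.

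## 1 Introduction

A function $f:2^E\to\mathbb R^+$ is submodular if the marginal value of an element never increases as the set receiving it grows. Such functions model coverage, summarization and sensor placement. Evaluating $f$ is often the expensive step in these applications, so algorithms are compared by their number of value queries.

We study the maximization of a monotone submodular function over sets of at most $k$ out of $n$ elements. The greedy algorithm attains the ratio $1-1/e$ with $O(nk)$ queries [14], and polynomially many queries cannot give a better constant [13]. Badanidiyuru and Vondrák [1] obtained $1-1/e-\varepsilon$ deterministically with $O(\frac n\varepsilon\log\frac n\varepsilon)$ queries. Li and Shroff [10] improved this to $O(n\cdot\max\{\varepsilon^{-1},\log\log k\})$. The current best bound, $O(n/\varepsilon)$, is due independently to Kuhnle [8] and to Li, Feldman, Kazemi and Karbasi [9].

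All of these accelerated algorithms pay a factor $1/\varepsilon$, whereas the randomized stochastic greedy algorithm pays only $\log(1/\varepsilon)$ [12]. *Can a deterministic algorithm avoid the factor $1/\varepsilon$?* We show in Section 4 that it cannot.

Earlier lower bounds do not settle this question. Those in [8, 9, 10, 16] are at most linear in $n$. The closest result is due to Jiang, Chen, Zhang, Yang and Chen [7], who show that the exact ratio $1-1/e$ requires $\Omega(n^{4/3})$ deterministic queries when $k=\lfloor n^{2/3}\rfloor$. Their adversary maintains a deficit of order $1/k$ for $\Theta(n\sqrt k)$ queries, so the cost per element is the square root of the inverse deficit.

### 1.1 Main Results

Let $OPT=\max_{|S|\le k}f(S)$. We begin with a refinement of the known threshold algorithms, which improves their leading constant.

**Theorem 1.** For $0<\varepsilon\le 1/4$, there is a deterministic algorithm that, given a non-negative monotone submodular $f$ and $1\le k\le n$, finds $S$ with $|S|\le k$ and $f(S)\ge(1-\frac1e-\varepsilon)OPT$ using at most $\frac{n}{2e\varepsilon}+O(\frac n{\sqrt\varepsilon})$ queries.

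Our main theorem shows that only the constant can be improved further.

**Theorem 2.** There are absolute constants $c_0,\varepsilon_0>0$ such that the following holds for all $0<\varepsilon\le\varepsilon_0$, $k\ge k_0(\varepsilon)$ and $n\ge n_0(\varepsilon,k)$. Every deterministic $(1-\frac1e-\varepsilon)$-approximation algorithm for normalized monotone submodular maximization under the constraint $|S|\le k$ makes at least $c_0n/\varepsilon$ queries on some instance with $n$ elements.

**Corollary 3.** In the worst case over $n$ and $k$, a deterministic $(1-\frac1e-\varepsilon)$-approximation costs $\Theta(1/\varepsilon)$ queries per element. Equivalently, for large $p$, the best ratio that a deterministic algorithm can guarantee with $pn$ queries is $1-\frac1e-\Theta(1/p)$.

The thresholds $k_0$ and $n_0$ are very large; see Section 4.7.

### 1.2 Techniques and Intuitions

This subsection describes the lower bound informally.

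**Two player marking game.** Alice keeps a partition of $E$ into cells, starting with one cell. In each turn Bob marks an element. When half of a cell is marked, Alice splits it into its marked and unmarked halves and erases those marks. Bob may place mass on a current cell at any time, up to a total of one unit. After $Dn/4$ turns, at least half of the elements have gone through fewer than $D$ splits. If Bob's mass is spread evenly, the densities $x_i$ placed at the successive levels of such a branch satisfy $\sum_i x_i\approx1$. Hence $\sum_i x_i^2\gtrsim1/D$.

We make this sum of squares the loss of the algorithm. Elements selected from the same cell overlap slightly more than they should. Marked elements see the same excess overlap, so they look no better. The unmarked half sees correspondingly less overlap, which keeps the optimum large. Sum-of-squares penalties also drive Jaggi's sparsity bound [6] and the adaptivity bound of Li, Liu and Vondrák [11].

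**One mark per query.** A query may contain many rarely seen elements, and Alice cannot afford to mark them all. We put these elements into a *cluster* whose members conflict with each other. The conflict creates enough concavity to hide the future cells of all the members.

**Averaging over scales.** Overlapping queries cannot be described by one partition into clusters. We use many definitions of "rarely seen" and "nearby", and answer with an average. For each small set, almost all of these definitions give a consistent partition. This local consistency is in the spirit of local-global tradeoffs for metrics [3]. A small strictly concave term absorbs the remaining error, as in [4, 17].

### 1.3 Additional Related Work

Hiding an optimum on which the function is linear goes back to Nemhauser and Wolsey [13]. As in [7], we answer the queries first and choose the optimum afterwards. The threshold schedule in Section 3 is that of the multi-pass algorithm of Norouzi-Fard et al. [15], which attains $1-(p/(p+1))^p$ in $p$ passes when $OPT$ is known. Theorem 1 removes the need to know $OPT$ at a lower-order cost. Other fast algorithms appear in [2, 5].

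## 2 Preliminaries

**Notations.** We write $S+u$ for $S\cup\{u\}$ and $\Delta_uf(S)=f(S+u)-f(S)$. The $\ell_1$ norm of a vector $z$ is $|z|$, and $\partial_d$ is the derivative in direction $d$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Submodular function.** A function $f$ is monotone and submodular if and only if $\Delta_uf(S)\ge0$ and $\Delta_u\Delta_vf(S)\le0$ for all $S$ and distinct $u,v\notin S$. It is normalized if $f(\emptyset)=0$.

**Query model.** A deterministic algorithm is a decision tree. Each internal node asks for an exact value $f(S)$, where $S\subseteq E$ is arbitrary, and each leaf outputs a feasible set.

**Binary tree.** Given $D\ge1$, a *node* is a binary string of length at most $D$, and a *leaf* is a string of length $D$. Put $\pi=2^{-D}$. We write $\alpha'\succeq\alpha$ if $\alpha$ is a prefix of $\alpha'$, allowing equality. A *subtree* is a nonempty prefix-closed set of nodes that contains either both children of a node or neither. Its childless nodes are *terminal*.

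We use one earlier result, and only for Theorem 1.

**Fact 4** ([9, Theorem 3.1]). For every $\eta>0$, there is a deterministic $(1-\frac1e-\eta)$-approximation algorithm for non-negative monotone submodular maximization under a cardinality constraint that makes $O(n/\eta)$ queries.

## 3 Faster Algorithm for Cardinality Constraint

A coarse solution is either good enough already, or it determines $OPT$ almost exactly. In the second case almost no pass is wasted on irrelevant thresholds.

**Algorithm 1: Calibrated Threshold Algorithm**

1. Set $\eta=\sqrt\varepsilon/4$, $p=\lceil\frac1{2e\varepsilon}\rceil+3$ and $\ell=\lceil(p+1)(1+4\eta)\rceil$.
2. Compute $S_0$ by Fact 4. Set $v_i=(1+1/p)^{-i}f(S_0)/(1-\frac1e-\eta)$ for $i\ge0$, and $S=\emptyset$.
3. For $i=1,\dots,\ell$, scan $E\setminus S$, adding $u$ to $S$ whenever $|S|<k$ and $\Delta_uf(S)\ge v_i/k$.
4. Return the better of $S$ and $S_0$.

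### 3.1 Performance Analysis

**Lemma 5.** Algorithm 1 is a $(1-\frac1e-\varepsilon)$-approximation algorithm.

**Proof:** We may assume $f(S_0)<(1-1/e)OPT$. Then $e^{-4\eta}v_0\le(1-2\eta)v_0\le OPT\le v_0$, so $v_\ell\le OPT/e$.

Call $OPT-f(S)$ the gap. It starts at some $r_0\le OPT\le v_0$. If pass $i$ ends with $|S|<k$, submodularity bounds the gap by $v_i$. We may therefore assume that $k$ elements are selected and that the final gap $r_1$ is positive.

Let $h(r)=v_i$ for $r\in(v_i,v_{i-1}]$. An element selected in pass $i$ lowers the gap by at least $v_i/k$, through a range on which $h\le v_i$. Hence $\int_{r_1}^{r_0}dr/h(r)\ge1$.

As a function of $\ln r$, the ratio $r/h(r)$ has period $\beta=\ln(1+1/p)\le 1/p$, mean $1/(p\beta)$, and values in $[1,1+1/p]$. Therefore
$$1\le\frac{\ln(r_0/r_1)}{p\beta}+\frac1{p^2}.$$
Since $p\beta\ge1-\frac1{2p}$, we get $\ln(r_0/r_1)\ge1-\frac1{2p}-\frac1{p^2}\ge1-\frac1{2p-4}$. Using $e^x\le1/(1-x)$, we conclude that $r_1\le\frac1e(1+\frac1{2p-5})OPT\le(\frac1e+\varepsilon)OPT$. □

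### 3.2 Query Complexity Analysis

Step 2 makes $O(n/\sqrt\varepsilon)$ queries. Step 3 makes at most $n\ell+1$ queries, and $\ell=\frac1{2e\varepsilon}+O(1/\sqrt\varepsilon)$. Together with Lemma 5, this proves Theorem 1.

## 4 Lower Bound on Query Complexity

Section 4.1 states the properties of a family of model functions. Section 4.2 derives Theorem 2 from them, and Sections 4.3–4.6 construct the family. The notation of Section 3 is not used again.

### 4.1 The Model Functions

**Definition 6.** (Configuration) A *labelled set* is a finite set with a partition into *clusters* and a map $\nu$ that assigns to each element a node, called its *type*. Subsets inherit these labels. A *configuration* is a labelled set together with a subset $O$ of $k$ elements. The elements of $O$ lie in distinct clusters, and exactly $\pi k$ of them have type $\lambda$ for each leaf $\lambda$.

**Proposition 7.** There is an absolute constant $c_*\in(0,1/2)$ with the following property. For each $D\ge1$ there are $C'$ and $\delta\in(0,1]$, with $1/\delta$ an integer, such that the following holds for all sufficiently large multiples $k$ of $2^D$. Put $K=k/\delta$.

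One can define $F(S)$ for each subset $S$ of a configuration, and $F^0(S)$ for each labelled set $S$, whenever $|S|\le K+1$. The value $F(S)$ depends only on the configuration induced on $S\cup O$, and it equals $F^0(S)$ if no cluster meets both $S$ and $O$. Moreover:

**(a)** $F(\emptyset)=0$ and $|F|,|F^0|\le C'k$. If $S=O$ or $|S|\ge K$, then $F(S)\ge k+1$.

**(b)** $\Delta_uF(S)\ge\delta$ and $\Delta_u\Delta_vF(S)\le-\delta^2/k$ for distinct $u,v\notin S$, whenever these differences are defined.

**(c)** Let $\mathcal T$ be a subtree. Let $T$ be empty or the intersection of $S$ with one cluster, and let $X=S\setminus T$. Suppose that

- all types in $X$ belong to $\mathcal T$, and no cluster meets both $X$ and $O$;
- each $u\in T$ has $\nu(u)\succeq\alpha_u$ for a terminal node $\alpha_u$ of $\mathcal T$;
- if $T=\{u\}$, then $\nu(u)=\alpha_u$ or $\nu(u)\succeq\alpha_u0$.

Let $S'$ be the labelled set obtained from $S$ by changing the type of each $u\in T$ to $\alpha_u$. Then $|F(S)-F^0(S')|\le C'/k^2$.

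**(d)** If $|S|=k$ and at most half of the leaves occur as types in $S$, then $F^0(S)\le(1-\frac1e-\frac{c_*}D)k$.

Property (c) lets the adversary answer without knowing $O$ or the final types in $T$. Its error is much smaller than the margin in (b).

### 4.2 Deterministic Lower Bound

Fix $D$, and let $k$ and $n$ be large multiples of $2^D$. Consider an algorithm that makes at most $Dn/4$ queries. In this subsection, constants in $O(\cdot)$ may depend on $D$.

#### 4.2.1 The Adversary

The adversary answers $0$ on the empty set and $k$ on sets of size at least $K$. It answers a repeated query as before. All other queries are called *proper*. Set
$$I=k^6,\qquad \varrho=2^I,\qquad \tau_1=2^DDK,\qquad \tau_{j+1}=4K\tau_j^2.$$
Let $\deg u$ be the number of proper queries so far that contain $u$. Let $N_j(u)$ be the union of the first $\tau_j$ of these queries, or of all of them if there are fewer. Put $Z_j=\emptyset$ for $j>(I+1)\varrho$, and define by downward recursion
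$$Z_j=\{u:\deg u>\tau_j\}\ \cup\bigcup_{u\in Z_{j+1}}N_j(u).$$
These sets grow with time and satisfy $Z_1\supseteq Z_2\supseteq\cdots$. The degrees sum to at most $DnK/4$, so $|Z_j|\le DnK/(4\tau_j)+K\tau_j|Z_{j+1}|$. Downward induction gives $|Z_j|\le DnK/(2\tau_j)$. In particular,
$$|Z_1|\le\pi n/2.\tag{1}$$

For each $1\le j\le I\varrho$, the adversary keeps a graph $\mathcal H_j$ on $E$ and a partial type map $\nu_j$, both initially empty. A *scale* is a pair $(j,i)$ with $1\le j\le I\varrho$ and $0\le i<I$. Two elements are *close* at this scale if their distance in $\mathcal H_j$ is at most $2^i$.

The adversary also keeps one subtree $\mathcal T$, initially the root alone. Its terminal nodes index a partition of $E$ into *cells*. A proper query $S$ is handled as follows.

**Algorithm 2: Answering a Proper Query**

1. Update the sets $Z_j$, counting the query $S$. For each $u$ that has just entered $Z_j$, with $j\le I\varrho$, set $\nu_j(u)$ to its current cell.
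2. For each $j\le I\varrho$, add a clique on $S\setminus Z_j$ to $\mathcal H_j$.
3. For each scale $(j,i)$, put $X=S\cap Z_j$ and $T=S\setminus Z_j$. If closeness is not an equivalence relation on $X$, give the scale the value $0$. Otherwise take its classes, together with $T$, as clusters. Use $\nu_j$ as types on $X$ and current cells as types on $T$. Give the scale the value $F^0$ of this labelled set.
4. Let $\tilde F(S)$ be the average value of a scale. Answer $\min\{k,\tilde F(S)\}$.
5. Mark an element of $S$ that belongs to the fewest sets $Z_j$. If half of a cell $\alpha$ of depth less than $D$ is now marked, split it. Its marked elements form cell $\alpha0$, the others form cell $\alpha1$, and its marks are erased.

When the algorithm stops, pad its output to a set $S^*$ of size $k$. For each $u\in S^*$, set every undefined $\nu_j(u)$ to the current cell of $u$.

Splitting a cell of size $n'$ consumes $n'/2$ marks and raises the total depth of the elements by $n'$. The total depth is thus at most $Dn/2$, and at most half of the elements are in cells of depth $D$. Consequently,
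$$\text{for every }j,\text{ at most half of the leaves occur in }\nu_j(S^*).\tag{2}$$

Next, mark further elements and split as in Step 5 until all cells are leaves. Set every remaining undefined $\nu_j(u)$ to the leaf containing $u$.

Finally, choose $O\subseteq E\setminus Z_1$ with $\pi k$ elements in each leaf cell. We require its elements to be at distance more than $\varrho$ from each other and from $S^*$ in $\bigcup_j\mathcal H_j$. This graph has maximum degree at most $K\tau_{I\varrho}$, which does not depend on $n$. By (1), each leaf cell has at least $\pi n/2$ candidates. For large $n$, we can therefore choose $O$ one element at a time.

#### 4.2.2 Analysis of the Adversary

From now on, closeness refers to the final graphs. A set $U\supseteq O$ is *regular* at scale $(j,i)$ if no two of its elements have distance in $(2^i,2^{i+1}]$ in $\mathcal H_j$. In that case closeness is an equivalence relation on $U$, by the triangle inequality. Its classes and the types $\nu_j$ make $U$ a configuration.

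For fixed $j$, each pair of elements rules out at most one $i$. Hence a set of size at most $K+k+1$ is regular at all but an $O(k^{-4})$ fraction of the scales.

For $|S|\le K+1$, give a scale the value $F(S)$ if $S\cup O$ is regular there, and $0$ otherwise. Let $\bar F(S)$ be the average over all scales.

**Lemma 8.** Every proper query $S$ satisfies $|\tilde F(S)-\bar F(S)|=O(k^{-2})$.

**Proof:** Take the sets $Z_j$ and the subtree $\mathcal T$ at the time $S$ is answered. An element lies in $Z_j\setminus Z_{j+\varrho}$ for at most $\varrho$ values of $j$. So, at all but an $O(k^{-4})$ fraction of the scales, $S\cup O$ is regular and $X=S\cap Z_j$ is contained in $Z_{j+\varrho}$. By Proposition 7(a), the other scales contribute $O(k^{-3})$. Fix a scale with both properties.

Suppose $u\in Z_{j'+1}$ with $j'\ge j$. Since $u\in Z_j$, it receives no new edges in $\mathcal H_j$. Each of its existing edges came from one of the first $\tau_j\le\tau_{j'}$ queries containing $u$. All its neighbours therefore lie in $Z_{j'}$.

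By induction, every path of length at most $\varrho$ that starts in $X$ in the final graph $\mathcal H_j$ is already present and stays in $Z_j$. Thus Step 3 used the final clusters of $X$, and no element of $X$ is close to $T\cup O$. The set $T$ is a clique, so it lies in one cluster.

The types in $X$ belong to $\mathcal T$. Each $u\in T$ receives its type later, so $\nu_j(u)\succeq\alpha_u$, where $\alpha_u$ is its current cell. If $T=\{u\}$, then $u$ belongs to fewer of the nested sets $Z_1,Z_2,\dots$ than any other element of $S$. Step 5 marks it, so it enters $\alpha_u0$ if $\alpha_u$ is split. Proposition 7(c) now applies. □

**Proof of Theorem 2:** Let $F^*=\tilde F$ on proper queries and $F^*=\bar F$ on all other sets of size at most $K+1$. Apply Proposition 7(b) at the scales where $O$ together with the largest set in the difference is regular. With Lemma 8, this gives
$$\Delta_uF^*(S)\ge\delta-O(k^{-2})>0,\qquad \Delta_u\Delta_vF^*(S)\le-\delta^2/k+O(k^{-2})<0.$$
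By Proposition 7(a), $F^*(\emptyset)=0$, $F^*(O)\ge k$, and $F^*(S)\ge k$ when $|S|\in\{K,K+1\}$.

Define $f(S)=\min\{k,F^*(S)\}$ for $|S|\le K+1$, and $f(S)=k$ for larger sets. Truncation preserves the two inequalities at sets of size less than $K$, and $f$ is constant on sets of size at least $K$. So $f$ is normalized, monotone and submodular. It agrees with every answer, and $f(O)=k$.

No cluster meets both $S^*$ and $O$. By (2), Proposition 7(d) and Lemma 8,
$$f(S^*)\le\Big(1-\frac1e-\frac{c_*}D\Big)k+1.$$
For $\varepsilon\le c_*/2$, take $D=\lfloor c_*/(2\varepsilon)\rfloor$. For large $k$, we obtain $f(S^*)<(1-\frac1e-\varepsilon)(k-2^D)$.

It remains to remove the divisibility assumptions. Round the given budget up to a multiple $k$ of $2^D$. By submodularity, some subset of $O$ within the given budget has value at least $k-2^D$. Round the number of elements down to a multiple of $2^D$, and let the leftover elements have no effect on $f$. Every $(1-\frac1e-\varepsilon)$-approximation algorithm thus needs more than $D(n-2^D)/4\ge c_*n/(32\varepsilon)$ queries. □

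### 4.3 A Potential on the Tree

We now begin the proof of Proposition 7. Fix a smooth non-decreasing function $\xi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For an absolute constant $C_1$ chosen below, put
$$\varphi(t)=\exp\Big(-\frac18\int_{-\infty}^{t-1}\xi(u)\,du\Big),\qquad \chi(t)=1-\xi(t-3),\qquad \Psi(t)=C_1\int_0^t\xi(u-2)e^{-u/4}\,du.$$
Define $\Phi$ by $\Phi''=\varphi$ and $\Phi(0)=\Phi'(0)=0$. Note that $\varphi=1$ on $[0,1]$ and $-\varphi/8\le\varphi'\le0$. For $t\ge0$ we have $\varphi(t)\ge e^{-t/8}$, while $\varphi$ and its first three derivatives are $O(e^{-t/8})$.

Let $z,m$ be vectors indexed by nodes. Informally, $z$ records the mass of each type, and $m$ records the part of that mass which shares a cluster with other selected elements.

For a leaf $\lambda$, let $\lambda_i$ be its prefix of length $i$. For $i<D$, let $\sigma_i=1$ if $\lambda_{i+1}=\lambda_i0$, and $\sigma_i=-1$ otherwise. Define
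$$x_i=2^iz_{\lambda_i},\qquad \mu_i=2^im_{\lambda_i},\qquad Y=\sum_{i=0}^Dx_i,\qquad M=\sum_{i=0}^D\mu_i,$$
$$Q=\frac12\sum_{i<D}x_i^2+\sum_{0\le i<l\le D}x_i\big(\sigma_ix_l+(1-\sigma_i)\mu_l\big),$$
$$H=\Phi(Y)+\kappa\chi(Y)Q+\kappa\Psi(Y)M,\qquad r=\frac{\partial H}{\partial x_D},\qquad W=Y+\kappa\sum_{i<D}\sigma_ix_i.$$
We add the subscript $\lambda$ when needed. The potential is $G(z,m)=\mathbb E_\lambda H_\lambda$, where $\lambda$ is uniform. For a node $\alpha$ of depth $l$, the derivative $\partial G/\partial z_\alpha$ is the average of $\partial H_\lambda/\partial x_l$ over $\lambda\succeq\alpha$. The same holds for $m_\alpha$ and $\mu_l$.

**Lemma 9.** There are absolute constants $C_1,C_2$ and $0<\kappa\le1/576$ such that, whenever $x,\mu\ge0$ and $M\le Y+1$:

(i) $0\le H\le C(1+Y)$, and all first and second partial derivatives of $H$ in $(x,\mu)$ have absolute value at most $C_2$;

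(ii) for $0\le\beta\le3$, all second partial derivatives of $H+\beta r$ are non-negative;

(iii) $r\le W$.

**Proof:** We begin with (ii). Second derivatives in $\mu$ vanish. The quantity $\partial Q/\partial\mu_l=\sum_{i<l}(1-\sigma_i)x_i$ lies in $[0,2Y]$, is non-decreasing in $x$, and does not involve $x_D$. Hence
$$\frac1\kappa\frac{\partial^2(H+\beta r)}{\partial x_i\partial\mu_l}=(\chi+\beta\chi')\frac{\partial^2Q}{\partial x_i\partial\mu_l}+(\chi'+\beta\chi'')\frac{\partial Q}{\partial\mu_l}+\Psi'+\beta\Psi''.$$
Since $\Psi''\ge-\Psi'/4$, we have $\Psi'+\beta\Psi''\ge\Psi'/4\ge0$. For $Y\notin[3,4]$, the derivatives of $\chi$ vanish and the expression is non-negative. For $Y\in[3,4]$, the first two terms are bounded and $\Psi'\ge C_1/e$. Fix $C_1$ large enough to make the sum non-negative.

When $Y\le4$, the polynomial $Q$ and all its partial derivatives are bounded by an absolute constant. When $Y\ge4$, $\chi$ vanishes. Also $\Psi''$ and $\Psi'''$ are $O(e^{-Y/4})$. Therefore
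$$\frac{\partial^2(H+\beta r)}{\partial x_i\partial x_l}\ge\varphi+\beta\varphi'-C\kappa(1+Y)e^{-Y/4}\ge\Big(\frac58-C\kappa\Big)e^{-Y/8}.$$
This is non-negative for small $\kappa$.

The upper bounds in (i) follow from the same estimates, because $\Phi'$, $\Psi$ and $\Psi'(Y)M$ are bounded. For $Y\le4$ we have $Q\ge-Y^2/2$ and $\Phi(Y)\ge Y^2/4$. Hence $H\ge0$.

For (iii), write
$$r=\Phi'(Y)+\kappa\Big(\chi\sum_{i<D}\sigma_ix_i+\chi'Q+\Psi'M\Big).$$
If $Y\le2$, then $r-W=\Phi'(Y)-Y\le0$. The function $\Phi'$ is concave, with $\Phi'(0)=0$ and $\Phi'(2)<2$. So for $Y\ge2$ we have $Y-\Phi'(Y)\ge cY$, and $r-W\le(-c+C\kappa)Y\le0$ for small $\kappa$. □

The next lemma is the source of the hiding property.

**Lemma 10.** Let $z,m$ be supported on a subtree with terminal node $\alpha$, and let $\alpha'\succeq\alpha$. Then
$$(\partial_{z_{\alpha'}}+\partial_{m_{\alpha'}})G=(\partial_{z_\alpha}+\partial_{m_\alpha})G.$$
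If $\alpha'\succeq\alpha0$, then also $\partial_{z_{\alpha'}}G=\partial_{z_\alpha}G$.

**Proof:** We may assume that $\alpha$ has depth $d<D$. For $\lambda\succeq\alpha$ we have $x_i=\mu_i=0$ for all $i>d$, so $Y,M,Q$ are the same for all these leaves. It therefore suffices to compare derivatives of $Q$. For $l>d$,
$$\frac{\partial Q}{\partial x_d}=x_d+\sum_{i<d}\sigma_ix_i,\qquad \frac{\partial Q}{\partial x_l}=\sigma_dx_d+\sum_{i<d}\sigma_ix_i.$$
These agree below $\alpha0$, where $\sigma_d=1$. Finally, $\partial Q/\partial x_l+\partial Q/\partial\mu_l=Y$ for every $l\ge d$. □

We now prove the loss suggested by the marking game.

**Lemma 11.** Suppose $z,m\ge0$, $\frac12\le|z|\le1$, and $z_\lambda=0$ for at least half of the leaves. Then
$$G(z,m)\ge\frac{|z|^2}2+\frac{\kappa}{256D}.$$

**Proof:** Put $\bar Y=\mathbb EY=|z|$, $\eta=\min\{(Y-\bar Y)^2,1\}$ and $\bar\eta=\mathbb E\eta$. The function $\Phi$ is convex, and $\Phi''\ge3/4$ on $[0,2]$. Comparing it with its tangent at $\bar Y$ gives
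$$\mathbb E\Phi(Y)\ge\bar Y^2/2+3\bar\eta/8.$$
Let $Y_i=x_0+\dots+x_i$ and $\hat x_i=x_i\mathbb 1_{\{Y_i\le4\}}$, so that $\sum_i\hat x_i\le4$. Define
$$V=\mathbb E\sum_{i<D}\hat x_i^2,\qquad \mathcal A=\sum_{i<D}\sigma_i\hat x_i,\qquad \mathcal B=\sum_{i<D}\sigma_i\hat x_i(\bar Y-Y_i).$$
The $\sigma_i$ are independent uniform signs, and $\hat x_i,Y_i$ depend only on $\sigma_0,\dots,\sigma_{i-1}$. Thus $\mathbb E\mathcal A^2=V$, $\mathbb E\mathcal B=0$ and $\mathbb E\mathcal B^2\le16V$.

Where $\chi(Y)\ne0$, we have $\hat x=x$, and so
$$Q\ge\frac12\sum_{i<D}\hat x_i^2+(Y-\bar Y)\mathcal A+\mathcal B.$$
Moreover, $\chi|Y-\bar Y|\le4\sqrt\eta$ and $1-\chi\le\eta\le\sqrt\eta$. Using $\mathbb E[\chi\mathcal B]=-\mathbb E[(1-\chi)\mathcal B]$ and the Cauchy–Schwarz inequality,
$$\mathbb E[\chi Q]\ge V/2-8\bar\eta-8\sqrt{\bar\eta V}\ge V/4-72\bar\eta.$$
Since $\kappa\le1/576$, it follows that $G\ge\bar Y^2/2+\kappa V/4+\bar\eta/4$.

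This suffices if $\bar\eta\ge1/64$. Otherwise Markov's inequality gives $\mathbb P(|Y-\bar Y|>1/4)\le1/4$. With probability at least $1/4$, we then have both $x_D=0$ and $1/4\le Y\le5/4$. On this event $\sum_{i<D}\hat x_i^2\ge1/(16D)$, so $V\ge1/(64D)$. □

### 4.4 Adding the Hidden Optimum

A *profile* is a vector $w=(s,g,z,m,z^+,y,y^+)$. Here $s,g$ are scalars, $z,m,z^+$ are indexed by nodes, and $y,y^+$ are indexed by leaves and regarded as zero on other nodes. The vectors $y,y^+$ will record selected elements of $O$. Put $\bar y=\sum_\lambda y^+_\lambda$.

A profile is *admissible* if it is non-negative and
$$z\le z^+,\qquad |z^+|=s,\qquad y_\lambda\le y^+_\lambda\le\pi,\qquad m\le z+y,\qquad g\le s+1.$$
In that case $M\le Y+1$ on every leaf, so Lemma 9 applies.

Let $\rho(t)=\int_0^t(1-\xi(u-C_2))\,du$. On $[0,\infty)$ this function is bounded, concave and non-decreasing, and $\min\{t,C_2\}\le\rho(t)\le t$. Write $r_\lambda=r_\lambda(z,m)$ and $\rho_\lambda=\rho(W_\lambda(z^+))$. The linear form $W_\lambda$ has non-negative coefficients, and $\mathbb E_\lambda W_\lambda(z^+)=|z^+|$. Lemma 9 thus gives, at admissible profiles,
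$$\max\{0,r_\lambda\}\le\rho_\lambda,\qquad \sum_\lambda\pi\rho_\lambda\le s.\tag{3}$$

Let $C_3=4C_2$. From here on, $\varphi$ and its derivatives are evaluated at $s$. Define
$$N=G(z,m)+C_3(1+s-g),\qquad \Gamma=C_3+\int_0^s(t+C_3)\varphi(t)\,dt,$$
$$J=(1-\bar y)(\varphi+\bar y\varphi'),\qquad A=\sum_\lambda y_\lambda r_\lambda,\qquad B=\sum_\lambda(\pi-y^+_\lambda)\rho_\lambda,$$
$$\Lambda=JN-(1-\bar y)(\Gamma+\bar ys\varphi)+\varphi\big[(1-\bar y^2)A-\bar y^2B\big],\qquad \Pi=e^{-s}\Lambda.$$
These formulas define smooth functions of all profiles, with the coordinates treated as independent variables. At $y=y^+=0$,
$$\Pi=e^{-s}(\varphi N-\Gamma),\qquad \partial_{y^+_\lambda}\Pi=\partial_s\Pi,\qquad \partial_{y_\lambda}\Pi=\partial_{z_\lambda}\Pi.\tag{4}$$
Indeed, both sides of the second identity equal $e^{-s}[(\varphi'-\varphi)N+\Gamma-s\varphi]$, and both sides of the third equal $e^{-s}\varphi r_\lambda$.

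Write $\mathbf e$ for coordinate vectors. An *ordinary direction* and an *optimal direction* have, respectively, the forms
$$\mathbf e_s+\mathbf e_{z^+_\alpha}+a\,\mathbf e_{z_\alpha}+\mathbf n\qquad\text{and}\qquad \mathbf e_{y^+_\lambda}+a\,\mathbf e_{y_\lambda}+\mathbf n.$$
Here $0\le a\le1$, and $\mathbf n\ge0$ has only $g$ and $m$ components, with $|m(\mathbf n)|\le g(\mathbf n)\le2$. Finally, put
$$\omega_0=1-\bar y,\qquad \omega_1=1,\qquad \omega_2=0.$$

**Lemma 12.** The following hold at every admissible profile.

(i) $\Pi$ and its partial derivatives in the coordinates of $g,z,m,y$ have absolute value at most $Ce^{-s}\omega_0$.

(ii) For ordinary or optimal directions $d,d'$,
$$\partial_d\Pi\le Ce^{-s}\omega_\ell,\qquad \partial_d\partial_{d'}\Pi\ge-Ce^{-s}\omega_\ell.$$
In each inequality, $\ell$ is the number of optimal directions in that derivative.

**Proof:** By the product rule, it suffices to prove the statements for $\Lambda$ without the factor $e^{-s}$. All constants in this proof are absolute.

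By Lemma 9(i), $0\le N\le C(1+s)$, $|A|\le C$ and $0\le B\le C\omega_0$. The first partial derivatives of $G$ and $A$ are bounded by $C_2$; for $A$ this uses $y_\lambda\le\pi$. Also $0\le\partial_{z^+_\alpha}B\le2$.

Every term of $\Lambda$ except the one containing $B$ has a factor $1-\bar y$. The decay of $\varphi$ absorbs all powers of $s$. Consequently:

- $\Lambda$ and its partial derivatives in $s,g,z,m,y$ are $O(\omega_0)$.
- Its partial derivatives in $y^+$ are $O(1)$.
- Its partial derivatives in $z^+$ are non-positive.

This proves (i) and the first inequality in (ii). For second derivatives we have the following bounds.

- A further derivative in $s$ preserves the first two bounds above. Also $\partial_s\partial_{z^+_\alpha}\Lambda\ge0$, since $\varphi'\le0$.
- The part of $\Lambda$ depending on $(z,m)$ is $\sum_\lambda\pi J(H_\lambda+\beta_\lambda r_\lambda)$, where $\beta_\lambda=\frac{(1+\bar y)\varphi\,y_\lambda}{(\varphi+\bar y\varphi')\pi}\le\frac{16}7$. By Lemma 9(ii), second derivatives within $(z,m)$ are non-negative.
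- Mixed derivatives between $y$ and $(z,m)$ are non-negative, by Lemma 9(ii) with $\beta=0$.
- Mixed derivatives between $y^+$ and $(g,z,m)$ are $O(1)$.
- Second derivatives within $z^+$ are non-negative, because $\rho$ is concave.
- $\partial_{y^+_\lambda}\partial_{z^+_\alpha}\Lambda=-2\bar y\varphi\,\partial_{z^+_\alpha}B+\bar y^2\varphi\,\partial_{z^+_\alpha}\rho_\lambda\ge-4$.

All other second derivatives vanish, except those with both coordinates in $(y,y^+)$. Directions are non-negative and have bounded norm, so this settles $\ell\le1$.

For $\ell=2$, write $d=d_0+\mathbf n$ and $d'=d_0'+\mathbf n'$. Since $\Lambda$ is affine in $(g,m)$, we have $\partial_{\mathbf n}\partial_{\mathbf n'}\Lambda=0$. By (3), $A+B\le s$, and therefore
$$\partial_{d_0}\partial_{d_0'}\Lambda=-2\varphi'N+2\varphi(s-A-B)+2\bar y\varphi\big[(\rho_\lambda-ar_\lambda)+(\rho_{\lambda'}-a'r_{\lambda'})\big]\ge0.$$
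With $g'=g(\mathbf n')$, we also have
$$\begin{aligned}\partial_{d_0}\partial_{\mathbf n'}\Lambda&=\big(\varphi-(1-2\bar y)\varphi'\big)(C_3g'-\partial_{\mathbf n'}G)-2\bar y\varphi\,\partial_{\mathbf n'}A+(1-\bar y^2)\varphi a\,\partial_{\mathbf n'}r_\lambda\\&\ge\varphi g'\Big[\tfrac78(C_3-C_2)-2C_2\Big]\ge0.\end{aligned}$$
The remaining mixed term is symmetric. □

### 4.5 Conflicts inside a Cluster

We next construct the base function, whose concavity will pay for the error terms in Lemma 12. Let $L\ge8$ be an integer. For $0\le t\le L$, let $\gamma_t$ be proportional to
$$\frac1{(t+1)^2}+\frac1{(t+1)\ln L},$$
normalized so that $\sum_t\gamma_t=1$. Put $\gamma_t=0$ for $t>L$. The normalizing divisor lies in $[1,4]$. The sequence is non-increasing, $\gamma_0\ge1/4$, and $\gamma_{t+1}\ge\gamma_t/4$ for $t<L$. Define
$$q=1-\frac1k,\qquad b(t)=\sum_{i\ge t}\gamma_i,\qquad h(t)=\frac{q^t+b(t)}2,\qquad p(t)=1-\frac1k\sum_{i<t}h(i).$$
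For $k$ large in terms of $L$, the difference $q^i-b(i)$ is non-negative for all $i$, and at least $1/8$ for $1\le i\le k$. Since $p(t)-q^t=\frac1{2k}\sum_{i<t}(q^i-b(i))$, we get
$$p(1)=q,\qquad p(t)\ge q^t\ \ (t\ge0),\qquad p(t)\ge q^t\Big(1+\frac t{32k}\Big)\ \ (2\le t\le k).\tag{5}$$

Let $S$ be a subset of a configuration. For a cluster $\mathcal C$, put $t_{\mathcal C}=|(S\cap\mathcal C)\setminus O|$. Let $p_{\mathcal C}(t)=p(t+1)/q$ if $\mathcal C$ meets $O$, and $p_{\mathcal C}(t)=p(t)$ otherwise. Writing $[o]$ for the cluster of $o$, define
$$R(S)=\sum_{o\in O\setminus S}h(t_{[o]})\prod_{\mathcal C\ne[o]}p_{\mathcal C}(t_{\mathcal C}).$$
Every factor lies in $[0,1]$ and equals $1$ at $t=0$. In particular, $0\le R\le k$.

**Lemma 13.** Let $|S|\le K+1$, $s=|S\setminus O|/k$ and $\bar y=|S\cap O|/k$. Let $u,v\notin S$ be distinct, and let $k$ be large in terms of $L$ and $\delta$.

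(i) If at most one cluster meets both $S$ and $O$, then $R(S)=k\prod_{\mathcal C}p(|S\cap\mathcal C|)$.

(ii) $-\Delta_uR(S)\ge ce^{-s}\omega_\ell$ and $\Delta_u\Delta_vR(S)\ge ce^{-s}\omega_\ell/k$. In each inequality, $\ell$ counts the added elements that lie in $O$.

(iii) If $u,v$ lie in a common cluster containing $t<L$ elements of $S$, then $\Delta_u\Delta_vR(S)\ge ce^{-s}(\omega_0-1/k)\gamma_t$.

**Proof:** For (i), choose $o\in O$ so that no cluster other than $[o]$ meets both sets, and put $t=t_{[o]}$. Factor out the clusters that miss $O$. If $o\in S$, the remaining sum is $(k-1)p(t+1)/q=kp(t+1)$. If $o\notin S$, it is $kp(t+1)+h(t)=kp(t)$.

For (ii), note that $p_{\mathcal C}(t)\ge q^t$ and $h(t)\ge q^t/2$. Each of these sequences has first difference at most $-q^t/(2k)$ and second difference at least $q^t/(2k^2)$. Also $q^{ks}\ge e^{-s}/2$.

Hence an element outside $O$ lowers each of the $k\omega_0$ summands by at least $ce^{-s}/k$. For two such elements, each summand has second difference at least $ce^{-s}/k^2$. An element of $O$ deletes its own summand, which is at least $ce^{-s}$, and changes nothing else. These facts give all cases of (ii).

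For (iii), first suppose $u,v\notin O$, and let $\mathcal C$ be their cluster. All summands but at most one contain the factor $p_{\mathcal C}$. Its second difference at $t_{\mathcal C}\le t$ is at least $\gamma_{t+1}/(2k)\ge\gamma_t/(8k)$. The exceptional summand contributes non-negatively. If instead one of $u,v$ lies in $O$, use $h(t)-h(t+1)\ge\gamma_t/2$. □

### 4.6 Analysis of the Model Functions

We choose the parameters in this order: a small absolute constant $\theta$; then $\delta$ depending on $D$; then $L$ large depending on $D$; and finally $k$ large. The notation $O_D(\cdot)$ hides dependence on $D$ only, while $O_L(\cdot)$ may also hide dependence on $L$.

For $t\ge1$, let
$$a(t)=\max\{0,\,1-\ln t/\ln L\}^2.$$
This weight gradually removes the influence of types in large clusters. It is continuously differentiable, with $a(1)=1$ and $a(t)=0$ for $t\ge L$. Moreover,
$$|a'(t)|\le\frac2{t\ln L},\qquad |a''(t)|\le\frac4{t^2\ln L}\quad(t\ne L).\tag{6}$$

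Let $\mathbf v(T)$ be the vector counting the elements of each type in $T$. For a subset $T$ of one cluster, with $t=|T|\ge1$, define a profile $\zeta(T)$ by
$$s=|T\setminus O|,\qquad z^+=\mathbf v(T\setminus O),\qquad y^+=\mathbf v(T\cap O),\qquad z=a(t)z^+,\qquad y=a(t)y^+,$$
$$g=t\,\mathbb 1_{\{t\ge2\}},\qquad m=a(t)\mathbf v(T)\,\mathbb 1_{\{t\ge2\}}.$$
Let $\zeta^\circ(T)$ have the same $z,m,y,y^+$ components, but with $s=-|T\cap O|$, $g=0$ and $z^+=0$. Then $|\zeta^\circ(T)|\le CL$. Both vectors are zero for $T=\emptyset$.

In the following sums, $T$ ranges over the intersections of $S$ with the clusters:
$$w(S)=\frac1k\sum_T\zeta(T),\qquad P(S)=k\,\Pi(w(S))-\frac1{2k}\sum_T\partial^2_{\zeta^\circ(T)}\Pi(w(S)),$$
$$F(S)=k-R(S)-\theta P(S)+\delta\sum_T\sum_{i<|T|}b(i)+4\delta|S|-\frac{\delta^2|S|^2}k.\tag{7}$$
To define $F^0(S)$, adjoin $O$ to $S$ as $k$ new singleton clusters and evaluate $F(S)$. The dependence claims at the start of Proposition 7 are immediate from these formulas.

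The profile $w(S)$ is admissible and has norm $O(1/\delta)$. On that bounded region, every derivative of $\Pi$ of fixed order is $O_D(1)$.

We call the second term of $P$ the *correction*. It is a smooth function of $w(S)$ and the matrix $\Sigma(S)=\frac1k\sum_T\zeta^\circ(T)\otimes\zeta^\circ(T)$. Both arguments are $O_L(1)$, and both change by $O_L(1/k)$ when an element is added. So the correction is $O_L(1)$, and its first differences are $O_L(1/k)$.

**Proof of Proposition 7(a):** We have $R(\emptyset)=k$ and $\Pi(0)=0$, so $F(\emptyset)=0$. By Lemma 12(i), $|\theta\Pi|\le1$ for small $\theta$. Hence $|F|=O_D(k)$.

If $|S|\in\{K,K+1\}$, the last two terms of (7) sum to at least $3k$, so $F(S)\ge2k-O_L(1)$. If $S=O$, then $R=0$, and $\Pi=0$ because $\omega_0=0$. Thus $F(O)\ge k+3\delta k-O_L(1)$. □

**Proof of Proposition 7(b):** Let $T$ be the part of $S$ in the cluster of $u$. Put $t=|T|$ and $d_u=\zeta(T+u)-\zeta(T)$.

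The vector $d_u$ is within $O(1/\ln L)$ of an ordinary direction if $u\notin O$, and of an optimal direction if $u\in O$. To see this, take $a=a(t+1)$. Take $g(\mathbf n)=0,2,1$ in the cases $t=0$, $t=1$, $t\ge2$, respectively. The only error comes from changing the weight of the old elements from $a(t)$ to $a(t+1)$, and (6) bounds it.

Taylor's formula and Lemma 12(ii) now give
$$\Delta_uP(S)\le Ce^{-s}\omega_\ell+O_D(1/\ln L)+O_L(1/k).$$
For small $\theta$, Lemma 13(ii) absorbs $\theta$ times the first term. The last three terms of (7) have total marginal at least $2\delta-\delta^2/k$. So $\Delta_uF(S)\ge\delta$ for large $L$ and $k$. For second differences we distinguish two cases.

**Case 1: $u,v$ lie in different clusters, or $t\ge L$.** The increments of $w$ caused by $u$ and $v$ are additive. So are those of $\Sigma$, because in a cluster with $t\ge L$ only its element of $O$, if any, can change $\zeta^\circ$. The correction therefore has second difference $O_L(k^{-2})$, and
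$$\Delta_u\Delta_vP(S)=\frac1k\partial_{d_u}\partial_{d_v}\Pi(w(S))+O_L(k^{-2})\ge-\frac{Ce^{-s}\omega_\ell+O_D(1/\ln L)}k-O_L(k^{-2}).$$
Lemma 13(ii) again absorbs the term containing $\omega_\ell$. The last three terms of (7) contribute at most $-2\delta^2/k$. For large $L$ and $k$, we obtain $\Delta_u\Delta_vF(S)\le-\delta^2/k$.

**Case 2: $u,v$ lie in the same cluster, and $t<L$.** The vector $\Delta_u\Delta_v\zeta(T)$ is supported on $g,z,m,y$, and its norm is at most $C\gamma_t$. For $t\le1$, this holds because $\gamma_t\ge1/16$. For $t\ge2$, its $g$ component vanishes, and (6) bounds its norm by
$$2t\,|a(t+2)-2a(t+1)+a(t)|+4\,|a(t+2)-a(t+1)|\le\frac C{t\ln L}\le C\gamma_t.$$
By first-order Taylor expansion and Lemma 12(i),
$$|\Delta_u\Delta_vP(S)|\le Ce^{-s}\omega_0\gamma_t+O_L(1/k).$$
For small $\theta$, Lemma 13(iii) and the term containing $b$ in (7) give $\Delta_u\Delta_vF(S)\le-\delta\gamma_t+O_L(1/k)$. This is at most $-\delta^2/k$ for large $k$. □

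**Proof of Proposition 7(c):** We may assume $t=|T|\ge1$. By Lemma 13(i), all terms of (7) other than $P$ agree for $S$ and $S'$.

Let $\mathcal V$ be the linear space of profiles with $y=y^+=0$ and with $z,m$ supported on $\mathcal T$. Write $d=\zeta^\circ(T)$ and $w(S)=w^*+d/k$. Then $w^*\in\mathcal V$, and the corresponding vector for $S'$ differs from $w^*$ only in $z^+$.

Consider the constant-coefficient differential operator
$$\mathcal L=1-\frac1{2k^2}\sum_{T'}\partial^2_{\zeta^\circ(T')},$$
where $T'$ ranges over the clusters of $X$. It is the same for $S$ and $S'$, and it differentiates only along $\mathcal V$. The coefficients of $\mathcal L-1$ are $O_L(1/k)$. Expanding around $w^*$, the quadratic terms cancel up to $O_L(k^{-2})$:
$$P(S)=k\,\mathcal L\Pi(w^*+d/k)-\frac1{2k}\partial_d^2\Pi(w^*+d/k)=k\,\mathcal L\Pi(w^*)+\mathcal L\partial_d\Pi(w^*)+O_L(k^{-2}).\tag{8}$$
By (4), $\Pi$ is independent of $z^+$ on $\mathcal V$, and throughout $\mathcal V$ we have
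$$\partial_d\Pi=e^{-s}\varphi\,a(t)\sum_{u\in T}\big(\partial_{z_{\nu(u)}}+\mathbb 1_{\{t\ge2\}}\partial_{m_{\nu(u)}}\big)G.$$
This is also independent of $z^+$. By Lemma 10, it is unchanged when each $\nu(u)$ is replaced by $\alpha_u$. Since these identities hold on all of $\mathcal V$, they are preserved by $\mathcal L$. The two main terms on the right of (8) therefore agree for $S$ and $S'$. □

**Proof of Proposition 7(d):** Here $s=1$, $y=y^+=0$ and $1-g\le|z|\le1$. By (4),
$$\Pi=e^{-1}\big(G-\tfrac12-C_3g\big).$$
We claim that $G-\frac12\ge\frac\kappa{256D}-2g$. For $g\le1/2$ this follows from Lemma 11, and for $g>1/2$ it follows from $G\ge0$.

Lemma 13(i) and (5) give $R(S)\ge kq^k(1+g/32)$. Substituting into (7),
$$\frac{F^0(S)}k\le1-\frac1e-\frac ge\Big(\frac1{32}-\theta(C_3+2)\Big)-\frac{\theta\kappa}{256eD}+5\delta+O_L(1/k).$$
Take $\theta\le1/(32(C_3+2))$, in addition to the absolute restrictions imposed above. Set $c_*=\theta\kappa/1000$ and $\delta=1/\lceil25D/c_*\rceil$. For large $k$, the right-hand side is at most $1-1/e-c_*/D$. □

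This completes the proof of Proposition 7, and hence of Theorem 2. Corollary 3 follows from Theorems 1 and 2.

### 4.7 An Additional Note on the Parameters

We have not optimized $k_0$ or $n_0$. The derivative bounds hidden in $O_D(\cdot)$ are exponential in $D$, so the proof uses $L$ and $k_0$ doubly exponential in $1/\varepsilon$. The averaging over scales makes $n_0$ triply exponential in a power of $k$.

Theorem 2 therefore rules out every bound of the form $n\cdot o(1/\varepsilon)$ that holds for all $n$ and $k$. It does not determine the complexity when $k$ or $n$ is polynomial in $1/\varepsilon$, and it does not imply the $\Omega(n^{4/3})$ bound of [7]. We leave that regime open, together with the question of whether the constant $1/(2e)$ in Theorem 1 is optimal.
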